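# Approximating the similarity of hidden Markov models in nearly matrix multiplication time

Claude

*Autonomous unpublished manuscript*

### Abstract

The co-emission probability of two hidden Markov models is the inner product of their sequence distributions. Lyngsø, Pedersen and Nielsen derived two metrics and two similarity measures from it, and computed it for left-right models with $n$ states in up to $\Theta(n^4)$ steps. We give a randomised algorithm for models of arbitrary transition structure over a fixed alphabet. If $T$ bounds the expected number of symbols emitted from any state, it uses $n^{\omega}\log^{O(1)}(nT/\varepsilon)$ arithmetic operations, where $\omega=2.372$ is a matrix multiplication exponent. It returns both similarity measures and the angle to within $\varepsilon$, and the Euclidean distance to within $\varepsilon$ times the sum of the norms of the models. For left-right models we obtain the exact values in $O(n^{\omega})$ operations. A smaller exponent would give faster matrix multiplication in the exact case, and faster triangle counting in the approximate case.

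### Introduction

Families of biological sequences are commonly represented by hidden Markov models (Durbin *et al.* 1998), so comparing two families amounts to comparing two distributions $P_{M_1}$ and $P_{M_2}$ over sequences. Lyngsø, Pedersen and Nielsen (1999) based this comparison on the *co-emission probability*

$$A(M_1,M_2)=\sum_{w\in\Sigma^*}P_{M_1}(w)P_{M_2}(w).$$

It gives each model a norm $|M|=\sqrt{A(M,M)}$, and it determines two metrics, $D_{\rm angle}$ and $D_{\rm diff}$, and two similarity measures, $S_1$ and $S_2$. Their main result computes $A(M_1,M_2)$ in time $O(m_1m_2)$ for left-right models with $m_1$ and $m_2$ transitions. For dense models with $n$ states this is $\Theta(n^4)$.

For unrestricted models one can solve a linear system with an unknown for each pair of states (Lyngsø & Pedersen 2002; Cortes, Mohri, & Rastogi 2007). This takes time $O(n^6)$ by elimination, $O(n^{2\omega})$ with fast matrix multiplication, and $O(n^{\omega+2})$ by a Krylov method. Here $\omega>2$ is any constant such that $n\times n$ matrices can be multiplied in time $O(n^\omega)$, for instance $2.372$ (Vassilevska Williams *et al.* 2024).

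Letting the models move one at a time, as Chistikov and Rino (2026) do for finite automata, leaves a system with $O(nm)$ nonzero coefficients, where $m=m_1+m_2$. For left-right models it is solved in linear time. In general, M-matrix solvers (Cohen *et al.* 2018; Ahmadinejad *et al.* 2019) reach a small absolute error in nearly linear time. That accuracy does not suffice for the measures, because the norms can be exponentially small in $n$. Moreover, for dense models this system takes $\Omega(n^3)$ time just to write down, whatever solver is applied to it.

In this paper we get below the cubic bound. Let the alphabet be fixed, let all runs terminate with probability one, and let $T$ bound the expected number of symbols emitted from any state. With high probability we compute every $A(M_i,M_j)$ with error at most $\varepsilon|M_i||M_j|$, using

$$n^{\omega}\log^{O(1)}(nT/\varepsilon)$$

arithmetic operations. Nothing is assumed about the cycles, the smallest probability, or the size of the norms. For left-right models we compute the exact value in time $O(n^\omega)$. We know of no earlier subcubic bound for either problem. Our bounds do not exploit sparsity, and for profile models the original quadratic algorithm remains the faster one.

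The main idea is that a run which follows one particular sequence cannot often be uncertain about its own future. We attach to each state a few *plans* for what it will emit, and show that a run must change its plan only rarely. As far as the Euclidean norm is concerned, a model can then be replaced by a slightly larger one whose strongly connected components each spell a periodic word. Such models can be treated much like left-right models.

Several tools are borrowed. Recursive blocking and repeated squaring are familiar from Sylvester equations (Jonsson & Kågström 2002; Smith 1968). The endpoints of plans are chosen in the manner of string synchronising sets (Kempa & Kociumaka 2019). Unknowns of very different sizes are found by threshold decay, an idea of Ghadiri, Nguyen and Yang which Farfan, Ghadiri and Yang (2025) combine with prediction for symmetric systems. We recompute them on the binary schedule of Bentley and Saxe (1980).

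After fixing notation we treat left-right models, and then models with periodic components. Next we introduce plans and extend the algorithm to unrestricted models. We close with the consequences for the measures and with lower bounds.

### Hidden Markov models as automata

Throughout, the alphabet $\Sigma$ is fixed, and the end-state of a model is reached with probability one from each of its states. Time counts arithmetic operations, square roots, comparisons and uniform random draws on real numbers. Logarithms are binary. We write $y[i,j)$ for $y_i\cdots y_{j-1}$.

An *automaton* consists of a set $Q$ of states, nonnegative matrices $W_\sigma$ for $\sigma\in\Sigma$, and a nonnegative final vector $\eta$. The weight of a path is the product of its transition weights. Let $W_w$ be the product of the matrices along the word $w$, and let $W=\sum_\sigma W_\sigma$. The *series* of a state $q$ is $g_q(w)=(W_w\eta)_q$. The series of a set of paths maps $w$ to the total weight of those paths that spell $w$.

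We turn the two models into one automaton, whose states are their start-states and non-silent states. Let $W_\sigma(q,r)$ be the probability that the next non-silent state after $q$ is $r$ and that it emits $\sigma$. Let $\eta_q$ be the probability of ending without a further emission. These numbers are found by inverting one nonsingular M-matrix on the silent states, in time $O(n^\omega)$ (Strassen 1969). The series of the start-state of $M_i$ is $P_{M_i}$. It is therefore enough to compute the inner products $\langle g_q,g_r\rangle$. From now on $n=|Q|$.

Let $T\ge2$ be an integer with $\sum_{t\ge0}W^t\mathbf 1\le T\mathbf 1$. This says that at most $T-1$ further symbols are expected from any state, and the least such $T$ is found by one more inversion. Since $W^t\mathbf 1$ is nonincreasing in $t$, we have $W^{2T}\mathbf 1\le\frac12\mathbf 1$, and so

$$\sum_{t\ge 2jT}W^t\mathbf 1\le T2^{-j}\mathbf 1. \tag{1}$$

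Write $\|\cdot\|$ for the Euclidean norm of a series, and put $d_q=\|g_q\|$ and $\lambda_q=-\log d_q$. Let $\theta=1/(2T(n|\Sigma|+1))$. Among the states reachable from $q$ by transitions of weight at least $\theta$, one has final weight at least $\theta$. Otherwise each step would remain among them with probability at least $1-1/(2T)$, contradicting the choice of $T$. Hence $d_q\ge\theta^n$, that is,

$$0\le\lambda_q\le D:=\lceil n\log(1/\theta)\rceil. \tag{2}$$

The product of two series is $(fg)(w)=\sum_{xy=w}f(x)g(y)$. Let $\|f\|_{\le L}$ be the Euclidean norm taken over words of length at most $L$. For nonnegative series,

$$\|f\|\,\|g\|\le\|fg\|\le\min\{\|f\|_1\|g\|,\ \|f\|\,\|g\|_1\},\qquad \|fg\|_{\le L}\le\sqrt{L+1}\,\|f\|_{\le L}\|g\|_{\le L}. \tag{3}$$

These follow, in order, by dropping cross terms, by the triangle inequality, and by Cauchy–Schwarz over the factorisations of a word. We also use $\|f\|^2\le\|f\|_1\|f\|_\infty$.

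### Co-emission probability of left-right models

The matrix of inner products is $\sum_w W_w\eta\eta^\top W_w^\top$. It is thus the solution $\sum_t\Phi^t(C)$ of

$$X=C+\Phi(X),\qquad \Phi(X)=\sum_\sigma U_\sigma XV_\sigma^\top, \tag{4}$$

for $U_\sigma=V_\sigma=W_\sigma$ and $C=\eta\eta^\top$.

Suppose that the states of $U$ fall into two groups, with no transition from the second to the first. Dividing the rows of $X$ accordingly gives

$$X_2=C_2+\sum_\sigma U^{22}_\sigma X_2V_\sigma^\top,\qquad X_1=\Big(C_1+\sum_\sigma U^{12}_\sigma X_2V_\sigma^\top\Big)+\sum_\sigma U^{11}_\sigma X_1V_\sigma^\top. \tag{5}$$

These are two equations of the form (4), to be solved in turn. The columns can be divided in the same way.

**Proposition 1** *The co-emission probability of two left-right models with $n$ states in all can be computed exactly in time $O(n^\omega)$.*

*Proof.* The matrices $W_\sigma$ are upper triangular. Halving both rows and columns gives four equations of half the size, at the cost of a constant number of matrix products. An equation of size one has the solution $C/(1-\sum_\sigma U_\sigma V_\sigma)$, and the denominator is positive because runs terminate. The time satisfies $t(n)\le4t(\lceil n/2\rceil)+O(n^\omega)$. $\square$

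### Extension to flat models

**Definition 1** *A set of states is* periodic *if there are a word $u=u_0\cdots u_{p-1}$ and a phase in $\mathbb Z_p$ for each state such that every transition within the set leads from some phase $c$ to phase $c+1$ and is labelled $u_c$. An automaton is* flat *if it is block upper triangular with periodic diagonal blocks.*

A periodic block may be dense, and its cycles may be intertwined.

**Proposition 2** *Given a flat automaton with $s$ states, its phases, and an integer $L\ge2$, we can compute in time $s^\omega\log^{O(1)}(sL)$ a matrix $\tilde X$ with*

$$\sum_{|w|\le L}g_q(w)g_r(w)\le\tilde X(q,r)\le\langle g_q,g_r\rangle\qquad\text{for all }q,r.$$

*Proof.* A *wheel* with word $u$, width $a$ and $a\times a$ turn matrix $H$ has the states $(c,i)$, for $c\in\mathbb Z_p$ and $1\le i\le a$. For $c<p-1$ it leads from $(c,i)$ to $(c+1,i)$ on $u_c$ with weight one. It leads from $(p-1,i)$ to $(0,j)$ on $u_{p-1}$ with weight $H(i,j)$. A single state without a loop counts as a wheel with $H=0$.

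We first make every block a wheel. Take the blocks to be the strongly connected components. A block with $p=1$ is already a wheel. In a block $B$ with a cycle and $p>1$, rotate the phases so that phase 0 has the fewest states, say $a$. Then $pa\le|B|$. Let $H$ hold the weights of one full turn from phase 0 to phase 0. Multiplying phase by phase gives $H$ in time $O(|B|^\omega)$.

Attach a wheel with turn matrix $H$ to the states of phase 0. Add a second copy of the states of nonzero phase, with their final weights and outgoing transitions, but without the transitions into phase 0. Redirect the old transitions from phase 0 to phase 1 into this copy. A path now uses the old states until it first meets phase 0, makes its full turns in the wheel, and finishes in the copy. The series of the old states are unchanged, and the wheel is the only cyclic part. The number of states at most triples.

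Call $\tilde X$ an *$L$-solution* of (4) if

$$\sum_{t\le L}\Phi^t(C)\le\tilde X\le\sum_{t\ge0}\Phi^t(C)$$

entrywise. Taking $L$-solutions of the two equations in (5) gives an $L$-solution of (4). This is because all terms are nonnegative, and a path passes from the first group to the second at most once. We find $L$-solutions in four cases. In each, $U$ and $V$ have at most $s$ states, and $b$ is the number of states of $V$.

**wheel/small case** Let $U$ be a wheel of width $a\ge b$. Eliminating the rows of nonzero phase leaves

$$X_0=C'+HX_0V_u^\top,\qquad C'=\sum_{c<p}C_cV_{u[0,c)}^\top.$$

We sum at least $L+1$ terms of $\sum_jH^jC'(V_u^\top)^j$ by repeated squaring, and substitute back. The time is $O((p+\log L)a^\omega)=O(as^{\omega-1}\log L)$.

**wheel/wheel case** Let $U$ be a wheel of width $a<b$. Let $V$ be a wheel with period $p'$, width $a'$ and turn matrix $H'$. Block $(c,c')$ of $\Phi^t(Y)$ is zero unless the two wheels spell the same $t$ symbols from phases $c$ and $c'$. If they do, it equals

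$$H^{\lfloor(c+t)/p\rfloor}\;Y_{c+t,\,c'+t}\;\big(H'^{\,\lfloor(c'+t)/p'\rfloor}\big)^\top.$$

The table of agreements for $2t$ follows at once from that for $t$. For fixed $t$ only two powers of each turn matrix occur. All blocks can therefore be multiplied together, in time $O(a^\omega+a'^\omega+bs^{\omega-1})=O(bs^{\omega-1})$. Applying $\prod_{j\le\log L}(I+\Phi^{2^j})$ to $C$, with the computation of the powers, takes time $O(bs^{\omega-1}\log^2L)$.

**wheel/general case** Let $U$ be a wheel, and suppose neither case above applies. Divide $V$ into its middle block and the parts before and after it, each of size at most $b/2$, and recurse. Since $b>a$, the products in (5) cost $O(bs^{\omega-1})$. A child that falls under one of the first two cases costs $O(bs^{\omega-1}\log^2L)$. The sizes $b$ at each depth sum to at most $s$, so the total is $O(s^\omega\log(2s)\log^2L)$.

**general/general case** Divide both $U$ and $V$ around their middle blocks. Five of the nine resulting equations have a wheel on one side, and are covered above after transposing if necessary. The other four have size at most $s/2$. As $\omega>2$, the bound follows. $\square$

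### Plans

We return to the automaton obtained from two unrestricted models. Let $\pi_q(y)=(W_y\mathbf 1)_q$ be the probability that the output from $q$ begins with $y$. If two words both have $\pi_q>1/2$, then one is a prefix of the other.

Let $k_0$ be the least power of two with $k_0\ge n$. Let $\delta$ be the permitted failure probability, and let the integer $\gamma$ be a sufficiently large multiple of $\log(n/\delta)$.

From each state $q$ we sample $\gamma$ runs, cut off after $8k_0$ symbols. Let $x_q$ be the longest word that is a prefix of more than half of them.

For each power of two $k\le k_0$, call a word of length $4k$ *repetitive* if it has a period of at most $k$. Every other word of that length is *marked* independently with probability $\min\{1,\gamma/k\}$. A position $i$ in a word $x$ is called repetitive or marked if $x[i,i+4k)$ is, and in either case it is a *$k$-stop*.

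With probability at least $1-\delta$ the following hold.

1. Every word $y$ with $|y|\le8k_0$ and $\pi_q(y)\ge2/3$ is a prefix of $x_q$.
2. Among any $k$ consecutive positions of any $x_q$ at which words of length $4k$ begin, at least one is a $k$-stop and at most $6\gamma$ are marked.

For the first property, apply Hoeffding's inequality to the longest such $y$ for each $q$. For the second, note that equal words beginning at most $k$ positions apart are repetitive. The non-repetitive positions in the range are therefore marked independently. There is no stop with probability at most $e^{-\gamma}$, and there are too many marks with probability at most $2^{-6\gamma}$. A union bound over the $O(n^2\log n)$ ranges completes the argument. We assume both properties from now on.

**Definition 2** *The* plans *of $q$ are the empty word and, for each power of two $k\le k_0$, the following words where they exist:*

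*(a) the word $x_q[0,i)$, where $i$ is the first $k$-stop of $x_q$ among $1,\dots,k$;*

*(b) the infinite word $uuu\cdots$, where $u=x_q[0,p)$ and $p\le k$ is the shortest period of $x_q[0,2k)$.*

Each state has $O(\log n)$ plans. The next lemma shows that the plans of different states fit together along a likely word.

**Lemma 1** *Let $k$ be any power of two, and let $y$ have length $8k$ and satisfy $\pi_q(y)\ge5/6$. Then $[0,k)$ can be cut into $O(\gamma)$ intervals, and words $v_0,\dots,v_{k-1}$ can be chosen, such that:*

- *$v_i=y_iv_{i+1}$ whenever $i$ and $i+1$ lie in the same interval;*
- *$v_i$ is a plan of every state $r$ with $\pi_r(y[i,8k))\ge2/3$.*

*Proof.* Suppose first that $k\le k_0$. By property 1, $y$ is a prefix of $x_q$, and $y[i,8k)$ is a prefix of $x_r$ for each state $r$ in question. Let $j$ be the first repetitive position of $y$ in $[0,k)$, or $j=k$ if there is none.

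Cut $[0,j)$ in front of each marked position. For $i<j$ let $v_i=y[i,i')$, where $i'$ is the first $k$-stop after $i$. By property 2 there are $O(\gamma)$ intervals and $i'\le i+k$. So $v_i$ is plan (a) of $r$, and $i'$ is constant on each interval.

The last interval is $[j,k)$. The word $y[j,j+4k)$ has a period $p\le k$. Let $v_j$ be its infinite periodic extension, and let the later $v_i$ be the shifts of $v_j$. A word with periods $p$ and $p'$ and length at least $p+p'$ also has period $\gcd(p,p')$ (Fine & Wilf 1965). The shortest period of $y[i,i+2k)$ therefore divides $p$, and $v_i$ is plan (b) of $r$.

Now let $k>k_0$. We cut $[0,k_0)$ by applying the first case to $y[0,8k_0)$. For every $i$,

$$\pi_q(y)=\sum_rW_{y[0,i)}(q,r)\,\pi_r(y[i,8k)),$$

so some state $r_i$ has $\pi_{r_i}(y[i,8k))\ge5/6$. There are $0\le i<i'\le n$ with $r_i=r_{i'}$, and then $y[i',8k)$ is a prefix of $y[i,8k)$. Thus $y[k_0,8k)$ has a period of at most $k_0$. As before, plan (b) for $k_0$ serves $[k_0,k)$ as a single interval. $\square$

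The *plan automaton* has a state $(q,v)$, with final weight $\eta_q$, for each plan $v$ of $q$. It simulates a transition from $q$ to $r$ on $\sigma$ as follows.

- If $v=\sigma v'$ and $v'$ is a plan of $r$, it moves to $(r,v')$ with the same weight. This transition is *free*.
- Otherwise the weight is divided equally among all states $(r,v')$. These transitions are *restarts*.

The series of $(q,v)$ is $g_q$, and (1) and (2) remain valid.

The construction takes time $n^2\log^{O(1)}(n/\delta)$. Only words occurring in some $x_q$ need marks, and equal ones are identified by doubling (Karp, Miller, & Rosenberg 1972). A word of length $4k$ is repetitive exactly when its first $2k$ symbols recur at a least distance $p\le k$ and $p$ is a period of the whole word. The same names decide this. Finally, the plans and their shifts are matched by sorting.

**Proposition 3** *Under properties 1 and 2, the plan automaton satisfies the following for an integer $R=O(\gamma\log n\log T)$.*

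*(i) Its free transitions form a flat automaton, and all free paths of a given length from a given state spell the same word.*

*(ii) For every state, word $w$ and integer $j\ge0$, the paths from that state which spell $w$ and contain at least $jR$ restarts have total weight at most $2^{-j}$.*

*Proof.* A free path spells a prefix of its initial plan. Finite plans get shorter along free transitions. The states whose plans are shifts of one periodic word form a periodic block, which no free transition leaves. This proves (i).

For (ii), extend $w$ by infinitely many copies of a symbol outside $\Sigma$. A run is *alive* at time $t$ if its first $t$ transitions spell $w[0,t)$. We show that the expected number of restarts after which the run is alive is at most $R/2$, for all starting states and words. Markov's inequality, applied afresh after every $R$ restarts, then gives (ii).

Divide the life of the run into *epochs*. Suppose an epoch begins at time $t$ in a state $(q,v)$. Its *scale* is the largest power of two $k\ge1$ with $\pi_q(w[t,t+8k))\ge5/6$. If there is none, the scale is $1/2$ and the epoch is a single step. Otherwise let $Y_i$ be the conditional probability, at time $t+i$, of being alive at time $t+8k$. The epoch ends at the first $i$ with $Y_i<2/3$ or $i=k$.

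The sequence $1-Y_i$ is a nonnegative martingale that starts at $1/6$ or less. By the maximal inequality it exceeds $1/3$ with probability at most $1/2$. So an epoch of scale $k$ is *full*, meaning that it lasts at least $k$ steps, with probability at least $1/2$.

**restarts in an epoch** Apply Lemma 1 to $y=w[t,t+8k)$. Consider a restart that arrives at a state $r$ at time $t+i$, strictly before the epoch ends. Then $\pi_r(y[i,8k))=Y_i\ge2/3$, so the restart selects $v_i$ with probability $\Omega(1/\log n)$. If it does, every later transition that arrives in the same interval, strictly before the epoch ends, is free. Each interval therefore contributes $O(\log n)$ expected restarts. The last step contributes at most one more, for a total of $O(\gamma\log n)$.

**number of epochs** Fix a scale $k$ and consider the beginning of an epoch of that scale. By maximality of $k$, the run survives another $16k$ steps with probability less than $5/6$. Suppose that 64 further epochs of scale $k$ begin. Then either the run has survived these $16k$ steps, or fewer than 16 out of 64 successive epochs of scale $k$ were full. The second event has probability less than $1/12$, by comparison with fair coin tosses. So 64 further epochs begin with probability at most $11/12$, and the expected number of epochs of scale $k$ is $O(1)$.

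Every scale is at most $T$, by the definition of $T$. The expected number of epochs is thus $O(\log T)$, and (ii) follows. $\square$

### Extension to unrestricted models

In this section $Q$, $W$ and $\eta$ refer to the plan automaton, which has $N=O(n\log n)$ states. Let $f_{qx}$ be the series of all paths from $q$ to $x$. Let $\varphi_{qx}$ be the series of those that end at their first visit to $x$. Then $\varphi_{qx}g_x\le g_q$ and $f_{qx}=\varphi_{qx}f_{xx}$. Together with (3) this gives

$$\|\varphi_{qx}\|_1\le1,\qquad\|f_{qx}\|_1\le T,\qquad\|\varphi_{qx}\|\le d_q/d_x,\qquad\|f_{qx}\|\le Td_q/d_x. \tag{6}$$

Discarding all paths with many restarts would cause only a small absolute error. To make the error small compared with $d_q$, we reset the count whenever a path has moved on to states of much larger norm. For this we must know the norms roughly.

**Lemma 2** *Let $S\subseteq Q$, and let $\Delta$ be an integer with $N,T,D\le2^\Delta$. Suppose that for each $q\in S$ we are given $\tilde\lambda_q$ and $\beta_q$ with*

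$$|\tilde\lambda_q-\lambda_q|\le\Delta,\qquad0\le\beta_q\le2^\Delta d_q.$$

*Let $h_q$ be the series of $q$ in the automaton restricted to $S$, with final vector $\beta$. In time $|S|^\omega(\Delta R)^{O(1)}$ we can compute $\tilde X$ with*

$$0\le\langle h_q,h_r\rangle-\tilde X(q,r)\le2^{-\Delta}d_qd_r\qquad\text{for all }q,r\in S.$$

*Proof.* By (6), $\|h_q\|\le\sum_x\|f_{qx}\|\beta_x\le2^{3\Delta}d_q$. For a large integer constant $c$, let the *level* of $q$ be $\lfloor\tilde\lambda_q/(c\Delta)\rfloor$, and put

$$K=4c\Delta R,\qquad L=2T(D+(c+2)\Delta).$$

Along a path, record the least level $m$ visited so far and the number $j$ of restarts since $m$ last decreased. Discard the path if it enters a level above $m+1$ or if $j$ exceeds $K$.

The remaining paths are those of an automaton with $2(K+1)|S|$ states $(x,m,j)$. Each of its transitions decreases $m$, or keeps $m$ and increases $j$, or is free and keeps both. It is therefore flat by Proposition 3(i). We apply Proposition 2 to it and read off $\tilde X$ at the states $(q,\mathrm{level}(q),0)$.

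Let $h'_q$ be the part of $h_q$ coming from remaining paths of length at most $L$. Then $\langle h'_q,h'_r\rangle\le\tilde X(q,r)\le\langle h_q,h_r\rangle$. Three kinds of paths make up $h_q-h'_q$.

**long paths** By (1) and (2), paths longer than $L$ contribute norm at most $2^{-c\Delta}d_q$.

**paths that climb** Such a path visits a state $x$ and later a state $y$ at least two levels higher, so that $d_y/d_x\le2^{-(c-2)\Delta}$. For fixed $x$ and $y$ the contribution is at most $\varphi_{qx}\varphi_{xy}h_y$. By (3) and (6),

$$\|\varphi_{qx}\varphi_{xy}h_y\|_{\le L}\le\sqrt{L+1}\,\frac{d_q}{d_x}\,2^{3\Delta}d_y\le(L+1)2^{(5-c)\Delta}d_q.$$

**paths that restart too often** Let $y$ be the state at which $j$ first exceeds $K$, and let $x$ be the state at which the current $m$ was attained. That was the first visit to $x$. The level of $y$ is at least that of $x$, so $d_y/d_x\le2^{(c+2)\Delta}$.

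Let $\psi_{xy}$ be the series of paths from $x$ to $y$ that end with their $(K+1)$st restart. Then $\|\psi_{xy}\|_1\le1$, and $\|\psi_{xy}\|_\infty\le2^{-4c\Delta}$ by Proposition 3(ii). Hence $\|\psi_{xy}\|\le2^{-2c\Delta}$, and

$$\|\varphi_{qx}\psi_{xy}h_y\|_{\le L}\le(L+1)2^{(5-c)\Delta}d_q.$$

Now sum over $x$ and $y$. As $N^2(L+1)\le c\,2^{O(\Delta)}$, a large enough $c$ gives $\|h_q-h'_q\|\le2^{-5\Delta}d_q$. The error in an inner product is then at most $2\cdot2^{-5\Delta}2^{3\Delta}d_qd_r\le2^{-\Delta}d_qd_r$. $\square$

It remains to find the rough norms. We work from the largest norms downwards, replacing the states already handled by final weights. For $F\subseteq Q$ define

$$\beta^F_q=\eta_q+\sum_{r\in F}W(q,r)d_r.$$

For $q\notin F$, let $h^F_q$ be the series of $q$ in the automaton restricted to $Q\setminus F$, with final vector $\beta^F$. Put $L_0=2T(D+T)$ and $\rho=2N(N|\Sigma|+1)(L_0+1)$.

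**Lemma 3** *For every $q$ we have $\beta^F_q\le\rho d_q$. For $q\notin F$ we have $d_q/\rho\le\|h^F_q\|\le\rho d_q$.*

*Proof.* The first claim holds because $\eta_q\le d_q$ and $W_\sigma(q,r)d_r\le d_q$.

Let $f'_{qx}$ be the series of paths from $q$ to $x$ that avoid $F$. Splitting paths at their first entry into $F$ gives

$$g_q=\sum_{x\notin F}f'_{qx}\Big(\eta_x+\sum_{\sigma,\;r\in F}W_\sigma(x,r)\,\sigma g_r\Big).$$

This is a sum of at most $N(N|\Sigma|+1)$ nonnegative terms. Replacing each $\sigma g_r$ by the number $d_r$ turns it into $h^F_q$. By (3) the replacement does not increase the norm of a term, which proves the upper bound.

Conversely, the norm $\|\cdot\|_{\le L_0}$ of a term of $g_q$ is at most $\sqrt{L_0+1}$ times the norm of the corresponding term of $h^F_q$. Also $\|g_q\|_{\le L_0}\ge d_q/2$ by (1) and (2). This proves the lower bound. $\square$

Each replacement may cost a factor $\rho$. We therefore arrange that every estimate depends on only logarithmically many replacements.

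**Proposition 4** *Given the plan automaton of Proposition 3, all $\lambda_q$ can be computed with additive error $(R\log(NT))^{O(1)}$ in time $N^\omega(R\log(NT))^{O(1)}$.*

*Proof.* Let $\alpha=\lceil\log4\rho\rceil$, and choose an integer $\Delta=O(\log^2(NT))$ with $\Delta\ge\alpha\log(D+\Delta+1)$. Note that $N,T,D\le\rho\le2^\Delta/4$. Let $\nu(t)$ be the number of ones in the binary expansion of $t$, so that $\alpha\nu(t)\le\Delta$ for $t\le D+\Delta$.

Starting from $F_0=\emptyset$, round $t=1,\dots,D+\Delta$ produces a set $F_t\supseteq F_{t-1}$ and estimates $d^t_q$ such that

$$\{q:\lambda_q\le t-\Delta\}\subseteq F_t\subseteq\{q:\lambda_q\le t+\Delta\},\qquad\big|\log(d^t_q/d_q)\big|\le\alpha\nu(t)\quad(q\in F_t). \tag{7}$$

By (2), the last round gives estimates for all states.

**preparation** Let $Z(q,x)$ be the total weight of paths from $q$ to $x$ with at most $K'=24\Delta R$ restarts and no free stretch longer than $L'=48T\Delta$. Thus

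$$Z=\sum_{j\le K'}(GW_{\rm restart})^jG,\qquad G=\sum_{i\le L'}W_{\rm free}^i,$$

and $Z$ is found with $O(K'+\log L')$ matrix products.

The omitted paths with too many restarts have norm at most $\sqrt T\,2^{-12\Delta}$, by Proposition 3(ii). The other omitted paths have weight at most $T2^{-24\Delta}$, by (1).

By Proposition 3(i), the word of an included path from $q$ is determined by the lengths of its free stretches and the labels and targets of its restarts. There are at most $\Gamma=(2N|\Sigma|(L'+1))^{K'+1}$ such words. Using (6), we obtain

$$\|f_{qx}\|-2^{-10\Delta}\le Z(q,x)\le\Gamma\|f_{qx}\|\le\Gamma Td_q/d_x. \tag{8}$$

**choosing candidates** Let $\hat d_r$ be the estimate that $r$ received in the round in which it joined the sets $F_t$. In round $t$ put

$$z=Z\eta+\sum_{r\in F_{t-1}}(ZW)(\cdot,r)\,\hat d_r,\qquad E_t=\{q\notin F_{t-1}:z_q\ge2^{-t-6\Delta}\}.$$

The vector $z$ is within a factor $2^\Delta$ of $Z\beta^{F_{t-1}}$. Every $x\notin F_{t-1}$ has $d_x\le2^{-t+1+\Delta}$. For $q\notin F_{t-1}$, Lemma 3 and (8) therefore give

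$$d_q/\rho\le\sum_{x\notin F_{t-1}}\|f_{qx}\|\,\beta^{F_{t-1}}_x\le2^\Delta z_q+2^{-t-7\Delta}.$$

Hence $E_t$ contains every $q\notin F_{t-1}$ with $\lambda_q\le t+4\Delta$.

In the other direction, (8) and Lemma 3 give $z_q\le N\Gamma T\rho\,2^\Delta d_q$. Together with (7) this shows that

$$|\lambda_q-t|\le\Delta':=7\Delta+\lceil\log(N\Gamma T\rho)\rceil\qquad(q\in E_t). \tag{9}$$

**recomputing** Let $t'$ be $t$ with its lowest binary one removed. Put $F=F_{t'}$ and

$$S_t=(F_{t-1}\setminus F)\cup E_t.$$

Form $\tilde\beta$ in the same way as $\beta^F$, but from the estimates $d^{t'}$. It is within a factor $2^{\alpha\nu(t')}$ of $\beta^F$.

Apply Lemma 2 to $S_t$ and $\tilde\beta$, with parameter $\Delta'$. We use $\tilde\lambda_q=t$ on $E_t$ and $\tilde\lambda_q=-\log d^{t-1}_q$ elsewhere. The hypotheses hold by (7), (9) and Lemma 3. Let $e_q=\sqrt{\tilde X(q,q)}$, and set

$$F_t=F_{t-1}\cup\{q\in E_t:e_q\ge2^{-t}\}.$$

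Let $d^t=d^{t'}$ on $F$, and $d^t=e$ on $F_t\setminus F$.

We verify (7). Lemma 3 gives $e_q\le2^{\alpha\nu(t')}\rho d_q\le2^{\alpha\nu(t)}d_q$ for all $q\in S_t$. In particular, every new member of $F_t$ has $\lambda_q\le t+\Delta$.

Now let $q\in S_t$ have $\lambda_q\le t+\Delta$. Every state $y$ outside $F\cup S_t$ has $\lambda_y>t+4\Delta$. Restricting $h^F_q$ to paths within $S_t$ thus removes norm at most

$$\sum_{y\notin F\cup S_t}\|\varphi_{qy}h^F_y\|\le N\rho\,2^{-t-4\Delta}\le d_q/(2\rho).$$

By Lemma 3, the series of $q$ on $S_t$ with final vector $\tilde\beta$ has norm at least

$$2^{-\alpha\nu(t')}d_q/(2\rho)\ge2\cdot2^{-\alpha\nu(t)}d_q.$$

Lemma 2 underestimates its square by at most $2^{-\Delta'}d_q^2$. As $\Delta'\ge2\alpha\nu(t)$, we get $e_q\ge2^{-\alpha\nu(t)}d_q$. This proves the bound on the estimates. It also shows that every state with $\lambda_q\le t-\Delta$ is in $F_t$.

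**running time** By (9), a state lies in $E_t$ for $O(\Delta')$ values of $t$. A state that joined in round $j$ lies in $F_{t-1}\setminus F_{t'}$ only if $j\in(t',t]$. These intervals are dyadic, so this happens for $O(\log(D+\Delta))$ values of $t$. Hence

$$\sum_t|S_t|=O(N\Delta'),\qquad\sum_t|S_t|^\omega=O(N^\omega\Delta').$$

This bounds the calls of Lemma 2, since $\Delta'=(R\log(NT))^{O(1)}$. Maintaining $z$ costs $O(N)$ for each state that joins, and the remaining work in round $t$ is $O(N+N|S_t|)$. $\square$

### Measures on unrestricted models

We can now state the main result.

**Theorem 1** *Let $M_1$ and $M_2$ be hidden Markov models over a fixed alphabet, with $n$ states in all. Suppose that from every state the end-state is reached with probability one, and that the expected number of symbols emitted is at most $T$, where $T\ge2$. For $0<\varepsilon,\delta<1/2$, a randomised algorithm using*

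$$n^\omega\log^{O(1)}\frac{nT}{\varepsilon\delta}$$

*arithmetic operations returns numbers $\tilde A_{ij}$ such that, with probability at least $1-\delta$,*

$$|\tilde A_{ij}-A(M_i,M_j)|\le\varepsilon\,|M_i|\,|M_j|\qquad\text{for }i,j\in\{1,2\}.$$

*Proof.* Build the plan automaton and estimate the $\lambda_q$ by Proposition 4. Apply Lemma 2 with $S=Q$ and $\beta=\eta$. Choose its parameter $\Delta$ to exceed both $\log(NTD/\varepsilon)$ and the error of the estimates. Then $h_q=g_q$, and we return the entries for copies of the two start-states. The only randomness is in the choice of plans. If that choice fails, we stop at the time bound. $\square$

The four measures are

$$S_1=\frac{A(M_1,M_2)}{|M_1||M_2|},\qquad S_2=\frac{2A(M_1,M_2)}{|M_1|^2+|M_2|^2},$$

$$D_{\rm angle}=\arccos S_1,\qquad D_{\rm diff}=\sqrt{|M_1|^2+|M_2|^2-2A(M_1,M_2)}.$$

**Corollary 1** *Under the assumptions of Theorem 1, and with the same time bound and probability, we can compute $S_1$, $S_2$ and $D_{\rm angle}$ to within $\varepsilon$, and $D_{\rm diff}$ to within $\varepsilon(|M_1|+|M_2|)$.*

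*Proof.* Accuracy $\varepsilon'$ in Theorem 1 gives $S_1$ and $S_2$ to within $O(\varepsilon')$, and $D_{\rm diff}^2$ to within $\varepsilon'(|M_1|+|M_2|)^2$. Truncate the estimates to their admissible ranges. The square root and the arccosine are Hölder continuous with exponent $1/2$, so it suffices to take $\varepsilon'$ to be a small multiple of $\varepsilon^2$. $\square$

### Lower bounds

One may ask whether the exponent can be reduced, and whether the error in Theorem 1 can be made relative to $A(M_1,M_2)$ itself. Both questions meet known barriers. The NFA Acceptance hypothesis asserts in particular that no randomised algorithm decides, in time $O(n^{3-c})$ for any $c>0$, whether an $n$-state nondeterministic automaton accepts a given binary word of length $n$ (Bringmann *et al.* 2024, Hypothesis 2.1 and Lemma 2.3).

**Proposition 5** *The following hold over an alphabet of four symbols, for any constant $\kappa\ge2$.*

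*(i) Arithmetic circuits of size $O(n^\kappa)$ for the co-emission probability of left-right models give circuits of size $n^{\kappa+o(1)}$ for matrix multiplication.*

*(ii) Theorem 1 with $\kappa$ in place of $\omega$ gives a randomised algorithm that counts the triangles of an $n$-vertex graph in $n^{\kappa+o(1)}$ operations.*

*(iii) In any machine model in which the NFA Acceptance hypothesis holds, $A(M_1,M_2)$ cannot be approximated within any finite factor in time $O(n^{3-c})$, $c>0$, even when $T=O(n)$.*

*Proof.* Let $B$, $B'$ and $B''$ be $k\times k$ matrices with entries in $[0,1/k]$. Give the indices distinct binary codes of equal length. Both models first choose $i$ uniformly and emit its code.

Model $M_1$ then moves to a silent state $j$ with probability $B_{ij}$, and from there to a path emitting the code of $l$ with probability $B'_{jl}$. Model $M_2$ moves directly to such a path with probability $B''_{il}$. All unused probability goes to a state that emits a symbol private to the model and then ends. The models are left-right, have $O(k\log k)$ states, and satisfy

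$$A(M_1,M_2)=k^{-2}\sum_{i,l}(BB')_{il}B''_{il}.$$

All first derivatives of a circuit can be computed at a constant factor in size (Baur & Strassen 1983). The derivatives with respect to $B''$ give $BB'$, which proves (i).

If all three matrices equal the adjacency matrix of a graph divided by $k$, the value is $6k^{-5}$ times the number of triangles. The norms are at most one, so $\varepsilon=k^{-5}$ proves (ii).

For (iii), let $M_2$ emit the given word. Let $M_1$ have a state $(q,\sigma)$, emitting $\sigma$, for each state $q$ of the automaton and each binary symbol $\sigma$. Give positive probability to every move of the automaton, and to ending in an accepting state. In addition, let each step lead with probability at least $1/2$ to a state that emits a third symbol and then ends. Then $T=O(n)$, and $A(M_1,M_2)>0$ exactly when the word is accepted. $\square$

### Discussion

For dense models with polynomially bounded expected run length, Theorem 1 shows that arbitrary cycles add only polylogarithmic factors to the $O(n^\omega)$ cost of the left-right case, provided we accept an approximation of the measures. By Proposition 5(iii), the same is unlikely to hold for the co-emission probability with relative error. The measures are easier because they are insensitive to the exact size of a correlation that is very close to zero.

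Some limitations remain. The error in $D_{\rm diff}$ is relative to the norms and not to $D_{\rm diff}$ itself, so nearly identical models call for a smaller $\varepsilon$. The factor $\log^{O(1)}T$ becomes polynomial in $n$ when runs are exponentially long. We have counted exact arithmetic operations and have not analysed rounding. The powers of the logarithms are large, and the algorithm has not been implemented. We leave open whether the measures of two profile models can be approximated in subquadratic time.
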